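# Sharp Tail Thresholds for the Dimension-Agnostic Bootstrap Anderson-Rubin Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Wang and Zhang (2024) prove that a wild bootstrap Anderson-Rubin (AR) test has exact asymptotic size with few or many instruments and $o(n)$ controls, assuming more than twelve error moments. We determine how far this assumption can be relaxed for their test with Rademacher multipliers. Errors are independent and centered, with tail index $a>1$. For $a\le2$ we assume tails of Pareto order, asymptotically balanced if $a<2$. In the worst case over regular designs with balanced control leverage, the test tolerates $o(n)$ controls if $a>4$, but only $o(n^{3/2-2/a})$ if $2<a<4$ and, up to a logarithm, $o(n^{1-1/a})$ if $1<a\le2$. Beyond these rates its size tends to zero in a nested judge design, and for $a>2$ so does its local power. For $a\le2$ we find a second sharp threshold, on the influence of single observations, beyond which the size can approach one half. For $a>2$, debiasing the residual products in the bootstrap restores the full $o(n)$ range.

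## 1 Introduction

Instrumental variable (IV) regressions with many instruments often contain many controls as well. In judge designs, for example, assignment is random only within court-by-period cells. Outcomes such as earnings or sales may also have heavy tails. Robust inference for these designs is usually developed under moment conditions that exclude such tails.

Lim, Wang and Zhang (2024, henceforth LWZ) bootstrap a ridge-regularized jackknife AR statistic. Their Theorem 4.2 gives exact asymptotic size whether the number of IVs is fixed or diverges. It also passes the "quadratic barrier" of $\sqrt n$ controls. The theorem assumes $2q>12$ moments and $p_nn^{3/q}\to0$, where $p_n$ is the largest influence of one observation. It does not say whether moments really limit the influence or the number of controls.

We show that they limit both. Suppose the error tails are of order $x^{-a}$, and asymptotically balanced if $a<2$. Suppose also that the maximal leverage of the $d_w$ controls is of order $d_w/n$. Over the regular designs of Assumption 1 below, the test with Rademacher multipliers has the following thresholds.

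| Tail index | Controls $d_w$ | Influence $p_n$ |
|---|---|---|
| $a>4$ | $n$ | $1$ |
| $a=4$ | $n/\sqrt{\log n}$ | $1$ |
| $2<a<4$ | $n^{3/2-2/a}$ | $1$ |
| $a=2$ | $\sqrt n$, up to a logarithm | $(\log\log n)^2/\log n$ |
| $1<a<2$ | $n^{1-1/a}$, up to a logarithm | $n^{a/2-1}\log n$ |

First, we prove exact asymptotic size when both quantities are of smaller order than the entries of the table. The errors need not be symmetric or identically distributed.

Second, for $a\le4$ we show that the test breaks down above the control threshold, even with Student errors. The quadratic barrier therefore returns as $a$ falls from four to two.

Third, for $a\le2$ we construct ridge designs above the influence threshold in which a true null is rejected almost half of the time.

Fourth, for $a>2$ we remove the control threshold by a closed-form change to the bootstrap. Our lower bounds thus concern the LWZ procedure, and are not statements about all tests.

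**Relation to the literature:** Jackknife AR tests are developed by Crudu, Mellace and Sándor (2021), Mikusheva and Sun (2022), and Dovì, Kock and Mavroeidis (2024). Many controls are treated by Cattaneo, Jansson and Newey (2018), Chao, Swanson and Woutersen (2023), Anatolyev and Sølvsten (2023), and Mikusheva and Sun (2024). These analyses use at least four moments. Kolesár, Min, Wang and Zhang (2026) treat clustered data. We know of no earlier threshold linking the tail index to the number of controls or to the influence for these tests. The closest observation is by Wang and Xu (2022), who note that centering can inflate the wild bootstrap variance of a two-sample quadratic statistic. There the cause is the dimension, and fourth moments are finite.

Our finite-variance argument is the usual Lindeberg replacement (Rotar', 1979; Mossel, O'Donnell and Oleszkiewicz, 2010), combined with Hoeffding's (1952) device of independent randomized copies. Under infinite variance, Cavaliere, Georgiev and Taylor (2013) study the wild bootstrap of the sample mean. Rosiński and Woyczyński (1987) study multilinear forms in Pareto-like variables, and Dong, Heiny and Yao (2026) derive limits of quadratic forms in heavy-tailed self-normalized vectors. For $a\le2$ we avoid identifying any limit law. We compare the statistic directly with its sign-flipped version, using a self-normalized replacement argument.

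**Structure of the paper:** Section 2 describes the test. Section 3 establishes validity below the thresholds, and Section 4 gives the lower bounds. Section 5 introduces the debiased bootstrap. All proofs are in the Appendix.

**Notations:** We write $[n]=\{1,\dots,n\}$ and $\circ$ for the entrywise product. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$. The symbols $\mathbb P^*$ and $\mathbb E^*$ condition on the data. Positive constants $c,C$ do not depend on $n$ and may change between uses.

## 2 Setup and Testing Procedure

### 2.1 Setup

We test $\beta=\beta_0$ in the model
$$\tilde Y=\tilde X\beta+W\Gamma+\tilde e,\qquad \tilde X=\tilde\Pi+\tilde v .$$
A *design* consists of nonrandom instruments $\tilde Z\in\mathbb R^{n\times K}$, controls $W\in\mathbb R^{n\times d_w}$ and a ridge penalty $\lambda$. Let $H$ be the projection on the columns of $W$, and put $M=I-H$ and $Z=M\tilde Z$. With $\Delta=\beta-\beta_0$, the null-imposed residuals are
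$$\hat e=M(\tilde Y-\tilde X\beta_0)=M(e+\mu),\qquad e=\tilde e+\Delta\tilde v,\qquad \mu=\Delta M\tilde\Pi .$$
Under the null, $e=\tilde e$ and $\mu=0$.

### 2.2 Test Statistic

Let $P=Z(Z^\top Z+\lambda I)^{-1}Z^\top$ and let $D$ be its diagonal part. Write
$$P-MDM=\Xi+\operatorname{diag}(b),$$
where $\Xi$ has zero diagonal. Put $R=\|\Xi\|_F^2$, assumed positive, and $\kappa=(M\circ M)^{-1}$. In matrix form, the LWZ statistic is
$$\widehat Q=R^{-1/2}\big[\hat e^\top(P-D)\hat e-b^\top\kappa(\hat e\circ\hat e)\big].$$

### 2.3 Bootstrap Critical Value

Let $A=\Xi/\sqrt R$. For independent Rademacher multipliers $\eta_i$, define
$$\widehat Q^*=\sum_{i\ne j}A_{ij}\eta_i\eta_j\hat e_i\hat e_j,\qquad \widehat{\mathcal C}_\alpha=\inf\{x:\mathbb P^*(\widehat Q^*\le x)\ge1-\alpha\}.$$
The test rejects when $\widehat Q>\widehat{\mathcal C}_\alpha$. The maximal influence, the maximal control leverage and the normalized instrument leverage are
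$$p_n=\max_i\sum_jA_{ij}^2,\qquad h_n=\max_iH_{ii},\qquad p_n'=\max_iP_{ii}^2/R .$$

## 3 Asymptotic Size under Heavy Tails

**Assumption 1.** $p_n\to0$, $h_n\to0$ and $p_n'(1+\sum_iH_{ii}^2)\to0$.

**Assumption 2.** The $e_i$ are independent with mean zero. For some $a>1$, the following hold uniformly in $i$ and $n$.

1. $\mathbb P(|e_i|>x)\le Cx^{-a}$ for $x>0$.
2. If $a>2$, then $\mathbb Ee_i^2\ge c$. If $a\le2$, then $\mathbb P(|e_i|>x)\ge cx^{-a}$ for $x\ge1$.
3. If $a<2$, then $x^a|\mathbb P(e_i>x)-\mathbb P(e_i<-x)|\to0$ as $x\to\infty$.

Assumption 1 is the design condition of LWZ without the factor $n^{3/q}$. Assumption 2.3 restricts only the far tails. It is natural because, for $a<2$, even the limit of a self-normalized mean depends on the tail imbalance (Logan, Mallows, Rice and Shepp, 1973), which sign flips erase.

Define
$$h_n^*=\begin{cases}1&a>4\\(\log n)^{-1/2}&a=4\\ n^{1/2-2/a}&2<a<4\\ n^{-1/a}&1<a\le2,\end{cases}\qquad p_n^*=\begin{cases}1&a>2\\(\log\log n)^2/\log n&a=2\\ n^{a/2-1}\log n&1<a<2.\end{cases}$$

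**Theorem 3.1.** *Let the null and Assumptions 1 and 2 hold, with $h_n=o(h_n^*)$ and $p_n=o(p_n^*)$. Then $\mathbb P(\widehat Q>\widehat{\mathcal C}_\alpha)\to\alpha$ for every $\alpha\in(0,1)$.*

**Remark 3.1.** For $a>4$ the rate conditions are already part of Assumption 1. The theorem therefore contains Theorem 4.2 of LWZ for Rademacher multipliers. For every $a>2$, the influence may vanish arbitrarily slowly.

## 4 Lower Bounds

### 4.1 The Case with Many Controls

In the *nested judge design* there are $d_w$ courts, each with $m=n/d_w$ cases, where $m$ is even and $m\to\infty$. Each judge sits in one court and hears two cases. The controls are the court dummies and the instruments are the $K=n/2$ judge dummies. Appendix B shows that $h_n=d_w/n$ and $p_n=1/n$, that Assumption 1 holds, and that the test is the same for every $\lambda>0$.

**Theorem 4.1.** *Consider the nested judge design and $\alpha<1/2$. Let the $e_i$ be i.i.d. from a fixed law that satisfies Assumption 2 with $1<a\le4$, and has $\mathbb P(|e_i|>x)\ge cx^{-a}$ for $x\ge1$. Then $\mathbb P(\widehat Q>\widehat{\mathcal C}_\alpha)\to0$ in each of the following cases.*

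1. *$a>2$, $h_n/h_n^*\to\infty$, and $\mu$ lies in the column space of $Z$ with $\|\mu\|_\infty\le1$ and $\|\mu\|^2/\sqrt K=o(h_n/h_n^*)$. This includes the null.*
2. *$a\le2$, $h_n/\{h_n^*(\log n)^{2/a}\}\to\infty$, and the null holds.*

*The same is true for i.i.d. multipliers from any fixed symmetric law with unit variance.*

**Remark 4.1.** An outlier $e_i$ enters the residual of the same judge's other case as $-h_ne_i$. The product of the two residuals is then about $-h_ne_i^2$. The debiasing in $\widehat Q$ removes all such squares, but $\widehat Q^*$ retains them. The bootstrap variance thus contains a term of order $h_n^2n^{-1}\sum_ie_i^4$.

**Remark 4.2.** For Student $t_3$ errors the threshold is $d_w\asymp n^{5/6}$. With $d_w\asymp n/\log n$, power tends to zero against the alternatives in part 1 whenever $\|\mu\|^2/\sqrt K=o(n^{1/6}/\log n)$. The usual requirement for consistency is only $\|\mu\|^2/\sqrt K\to\infty$ (Mikusheva and Sun, 2022).

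### 4.2 The Case with Influential Observations

**Theorem 4.2.** *Fix $1<a\le2$, $\alpha\in(0,1)$ and $\varepsilon>0$. There is an error law satisfying Assumption 2 with the following property. For every $\bar p_n\to0$ with $\bar p_n/p_n^*\to\infty$, there are designs with no controls, $K=n$, $\lambda=\|Z^\top Z\|_{op}$ and $p_n\le\bar p_n$ that satisfy Assumption 1, and for which*
$$\liminf_{n\to\infty}\mathbb P(\widehat Q>\widehat{\mathcal C}_\alpha)\ge\tfrac12-\varepsilon$$
*under the null with i.i.d. errors from this law.*

**Remark 4.3.** In these designs a few observations interact with very many others. Outliers among the latter amplify the ordinary, skewed errors of the few until they dominate the statistic.

**Remark 4.4.** Theorem 4.2 sets $\lambda$ at the upper end of the range used by LWZ, rather than by their selection rule. That rule imposes $p_n=O(n^{-1/2})$ when its constraints are feasible. Since $n^{-1/2}=o(p_n^*)$ for every $a>1$, this constraint protects the test over the whole range of Assumption 2. Taking $a$ close to one shows that no exponent below $1/2$ would do so.

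**Remark 4.5.** We do not treat the boundary cases $h_n\asymp h_n^*$ and $p_n\asymp p_n^*$. For $a\le2$, our upper and lower bounds on the control leverage differ by the factor $(\log n)^{2/a}$.

## 5 A Debiased Bootstrap Statistic

Remark 4.1 suggests removing the squared errors from each residual product. Let $\hat s=\kappa(\hat e\circ\hat e)$ be the variance estimates used by Cattaneo, Jansson and Newey (2018), and set
$$\widehat\Upsilon=\hat e\hat e^\top-M\operatorname{diag}(\hat s)M,\qquad \widetilde Q^*=\sum_{i\ne j}A_{ij}\eta_i\eta_j\widehat\Upsilon_{ij}.$$
Let $\widetilde{\mathcal C}_\alpha$ be the conditional $(1-\alpha)$ quantile of $\widetilde Q^*$.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold with $a>2$, and let $\alpha\in(0,1)$.*

1. *Under the null, $\mathbb P(\widehat Q>\widetilde{\mathcal C}_\alpha)\to\alpha$.*
2. *If $\|\mu\|_\infty\le1$, then $\widetilde{\mathcal C}_\alpha=O_P(1)$. In the nested judge design, the power tends to one if in addition $\mu$ lies in the column space of $Z$ and $\|\mu\|^2/\sqrt K\to\infty$.*

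For $2<a\le4$, there are therefore alternatives against which the power of the original test tends to zero, while that of the debiased test tends to one.

# Appendix

Throughout, $y_i=e_i^2$, $c_{ij}=A_{ij}^2$ and $c_i=\sum_jc_{ij}$, so that $c_i\le p_n$ and $\sum_ic_i=1$. Indices with $c_i=0$ are omitted from any sum that would require dividing by zero. Put
$$Q(x)=x^\top Ax,\qquad V(I)=\sum_{i,j\in I}c_{ij}y_iy_j,\qquad V=V([n]),\qquad L=\sum_ic_iy_i .$$
The orders of the truncated second and fourth moments are
$$\tau_n=\begin{cases}1&a>2\\ \log n&a=2\\ n^{2/a-1}&a<2,\end{cases}\qquad \omega_n=\begin{cases}1&a>4\\ \log n&a=4\\ n^{4/a-1}&a<4.\end{cases}$$
The symmetric matrix $M\circ M$ is diagonally dominant, with margin $M_{ii}(2M_{ii}-1)$ in row $i$. Since $h_n\to0$, its inverse $\kappa$ is uniformly bounded on $\ell_1$ and $\ell_2$ for large $n$.

## A Proof of Theorem 3.1

Let $v_n$ be the scale in Lemma F.2. If $a>2$, set $\mathcal N=1$. If $a\le2$, that lemma lets us choose constants $2\le s_n\to\infty$ with $s_n^4(1+L)=o_P(v_n)$, and we set
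$$\mathcal N^2=\sum_{i,j}c_{ij}(y_i+s_n^2)(y_j+s_n^2)=V+2s_n^2L+s_n^4 .$$
In both cases $\mathcal N\ge1$ depends only on the $|e_i|$, and
$$V/\mathcal N^2=O_P(1),\qquad \mathcal N^2=O_P(v_n).\tag{A.1}$$
Fix an integer $B\ge1$. Take independent Rademacher vectors $\eta^0,\dots,\eta^B$, and put $\mathcal Q_l=Q(\eta^l\circ e)/\mathcal N$.

### Step 1: Removing the controls

Let $\zeta=\kappa b$. The diagonal of $M\operatorname{diag}(\zeta)M$ is $(M\circ M)\zeta=b$. Denote its off-diagonal part by $\sqrt R\,F$. Under both the null and the alternative,
$$\widehat Q=(e+\mu)^\top(A-F)(e+\mu).\tag{A.2}$$
We have $b_i=2P_{ii}H_{ii}-\sum_jH_{ij}^2P_{jj}$, so $|b_i|\le2H_{ii}\max_jP_{jj}$. Also,
$$\|M\operatorname{diag}(\zeta)M-\operatorname{diag}(\zeta)\|_F\le2\|H\operatorname{diag}(\zeta)\|_F\le2\sqrt{h_n}\,\|\zeta\| .$$
Hence $\|F\|_F^2\le Ch_np_n'\sum_iH_{ii}^2$.

By Lemma F.1(1), $e^\top Fe=O_P(\tau_n\|F\|_F)$. For $a>2$ this is $o_P(1)$ by Assumption 1. For $a\le2$ it is $o_P(1)$ because $\tau_n^2nh_n^3=O(\tau_n^2n^{1-3/a})\to0$.

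For the bootstrap, let $r=He$. Then
$$\mathbb E^*\{\widehat Q^*-Q(\eta\circ e)\}^2=2\sum_{i,j}c_{ij}(r_i\hat e_j+e_ir_j)^2.\tag{A.3}$$
Every row $u$ of $H$ has $\|u\|^2\le h_n$ and $\|u\|_\infty\le h_n$. For $a>2$, Lemma F.1(2) therefore bounds (A.3) by $O_P(h_n+h_n^2\omega_n)=o_P(1)$. For $a\le2$, Lemma F.1(3) bounds it by $O_P(1)(1+L)$, and $1+L\le\mathcal N^2/s_n^2$. Thus
$$\{\widehat Q-Q(e)\}/\mathcal N=o_P(1),\qquad\{\widehat Q^*-Q(\eta\circ e)\}/\mathcal N=o_P(1).\tag{A.4}$$

### Step 2: Symmetrizing the errors

We show that every smooth, compactly supported $f$ on $\mathbb R^{B+1}$ satisfies
$$\mathbb Ef(Q(e)/\mathcal N,\mathcal Q_1,\dots,\mathcal Q_B)-\mathbb Ef(\mathcal Q_0,\dots,\mathcal Q_B)\to0.\tag{A.5}$$
Define
$$G(x)=f\Big(\frac{Q(x)}{\mathcal N(x)},\frac{Q(\eta^1\circ x)}{\mathcal N(x)},\dots,\frac{Q(\eta^B\circ x)}{\mathcal N(x)}\Big),\qquad x^{(k)}=(\eta_1^0e_1,\dots,\eta_{k-1}^0e_{k-1},e_k,\dots,e_n).$$
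The vectors $\eta^0,\eta^1\circ\eta^0,\dots,\eta^B\circ\eta^0$ are again independent Rademacher vectors. So the left side of (A.5) equals
$$\mathbb EG(x^{(1)})-\mathbb EG(x^{(n+1)})=\sum_k\mathbb E\phi_k(e_k).$$
Here $\phi_k$ is the odd part of $G$ as a function of its $k$th argument, with the other arguments held at those of $x^{(k)}$.

Put $S_{k0}=(Ax^{(k)})_k$, and $S_{kl}=(A(\eta^l\circ x^{(k)}))_k$ for $l\ge1$. None of these depends on $e_k$. Let $\mathbb E_k$ integrate over $e_k$ only.

**Step 2.1: The case $a>2$.** Choose $a'\in(2,\min(a,3))$. Since $\phi_k(0)=\phi_k''(0)=0$, Taylor expansions of orders two and three give
$$|\phi_k(z)-z\phi_k'(0)|\le C|z|^{a'}\max_l|S_{kl}|^{a'} .$$
The Marcinkiewicz-Zygmund inequality gives $\mathbb E|S_{kl}|^{a'}\le Cc_k^{a'/2}$. As $\mathbb Ee_k=0$, we get $\sum_k|\mathbb E\phi_k(e_k)|\le Cp_n^{a'/2-1}\to0$.

**Step 2.2: One replacement when $a\le2$.** Let $w_k=\sum_jc_{kj}(y_j+s_n^2)$. We can write $\mathcal N^2=2w_k(t_k^2+y_k)$, where $t_k\ge s_n$ and neither $w_k$ nor $t_k$ depends on $e_k$. Define
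$$\pi_k=\frac{y_k}{t_k^2+y_k}=\frac{2w_ky_k}{\mathcal N^2},\qquad \gamma_k^2=1+\sum_{l=0}^B\frac{S_{kl}^2}{w_k}.$$
Note that $\sum_k\pi_k\le2$.

As a function of $u=e_k/t_k$, the $l$th argument of $f$ is $\psi(u)=(\psi_0+\psi_1u)/\sqrt{1+u^2}$, where $\psi_1^2=2S_{kl}^2/w_k$. The identity
$$\psi'(u)=\psi_1(1+u^2)^{-1/2}-\psi(u)\,u/(1+u^2)$$
shows that its first three derivatives are bounded by $C(|\psi_1|+|\psi|)$. On the support of $f$ this is at most $C\gamma_k$. With $\theta=t_k/\gamma_k$, it follows that $|\phi_k'|\le C/\theta$ and $|\phi_k'''|\le C/\theta^3$. Since $\phi_k''(0)=0$,
$$|\phi_k'(z)-\phi_k'(0)|\le C\theta^{-1}\min(z^2/\theta^2,1).$$

Let $\delta_k(z)=\mathbb P(e_k>z)-\mathbb P(e_k<-z)$, whose integral over $(0,\infty)$ is $\mathbb Ee_k=0$. By Assumption 2, $|\delta_k(z)|\le\epsilon(z)z^{-a}$ for a bounded nonincreasing function $\epsilon$, which vanishes at infinity if $a<2$. Hence
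$$|\mathbb E_k\phi_k(e_k)|=\Big|\int_0^\infty\{\phi_k'(z)-\phi_k'(0)\}\delta_k(z)\,dz\Big|\le C\theta^{-a}\bar\epsilon(\theta),$$
where $\bar\epsilon(\theta)=\int_0^\infty\min(z^2,1)z^{-a}\epsilon(\theta z)\,dz$. The function $\bar\epsilon$ is bounded and nonincreasing, and vanishes at infinity if $a<2$.

By Assumption 2.2, $\mathbb E_k\pi_k\ge ct_k^{-a}$ if $a<2$, and $\mathbb E_k\pi_k\ge ct_k^{-2}\log t_k$ if $a=2$. Therefore $|\mathbb E_k\phi_k(e_k)|\le\varepsilon_n\gamma_k^2\,\mathbb E_k\pi_k$, where
$$\varepsilon_n=C\sup_{\gamma\ge1}\gamma^{a-2}\bar\epsilon(s_n/\gamma)\quad(a<2),\qquad \varepsilon_n=C/\log s_n\quad(a=2).$$
In both cases $\varepsilon_n\to0$. Summing over $k$ gives
$$\sum_k|\mathbb E\phi_k(e_k)|\le2\varepsilon_n\Big(1+\sum_{l=0}^B\mathbb EJ_l\Big),\qquad J_l=\mathcal N^{-2}\sum_ky_kS_{kl}^2.\tag{A.6}$$

**Step 2.3: Bounding $\mathbb EJ_l$.** Condition on all the signs and drop the index $l$. Then $S_k=\sum_j\tilde A_{kj}e_j$ with $|\tilde A_{kj}|=|A_{kj}|$, and $J\le n$ by Cauchy-Schwarz. Expanding one factor of $S_k^2$ gives
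$$J=\frac V{\mathcal N^2}+\sum_j\frac{e_jU_j}{\mathcal N^2},\qquad U_j=\sum_k\tilde A_{kj}y_k(S_k-\tilde A_{kj}e_j).$$
The variable $U_j$ does not depend on $e_j$. By Cauchy-Schwarz,
$$|U_j|\le\sqrt{w_j}\,\mathcal N\sqrt J+w_j|e_j|\le\sqrt{w_j}\,\mathcal N(\sqrt J+1).$$
For $t\ge1$ we have
$$\Big|\mathbb E\frac{e_j}{t^2+y_j}\Big|=\Big|\mathbb E\frac{e_jy_j}{t^2(t^2+y_j)}\Big|\le Ct^{-1-a}\le C't\,\mathbb E\frac{y_j}{(t^2+y_j)^2}.$$
The equality uses $\mathbb Ee_j=0$, and the first inequality uses Assumption 2.1. The second holds because $\mathbb P(t<|e_j|\le Tt)\ge ct^{-a}$ for a large constant $T$.

It follows that $|\mathbb E_j(e_j/\mathcal N^2)|\le Ct_j\mathbb E_j(\pi_j/\mathcal N^2)$. Since $t_j\sqrt{w_j}\le\mathcal N$,
$$\mathbb EJ\le1+C\sum_j\mathbb E\frac{\pi_jt_j|U_j|}{\mathcal N^2}\le1+C\,\mathbb E\Big[(\sqrt J+1)\sum_j\pi_j\Big]\le1+2C\big(\sqrt{\mathbb EJ}+1\big).$$
As $\mathbb EJ$ is finite, it is bounded by a constant. Now (A.6) gives (A.5).

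### Step 3: Concluding the proof

The vector $(\mathcal Q_0,\dots,\mathcal Q_B)$ is exchangeable, and it is tight by (A.1). By (A.1) and Lemma E.1, each of its subsequential limits has distinct coordinates almost surely.

Let $\widehat Q_l^*$ be the bootstrap statistic computed with $\eta^l$. By (A.4) and (A.5), the vector $(\widehat Q,\widehat Q_1^*,\dots,\widehat Q_B^*)/\mathcal N$ has the same limit along any such subsequence. With $\mathcal U_n=\mathbb P^*(\widehat Q^*<\widehat Q)$, we obtain
$$\mathbb E\,\mathcal U_n^B=\mathbb P\Big(\widehat Q>\max_{1\le l\le B}\widehat Q_l^*\Big)\to\frac1{B+1}.$$
This holds for every $B$, so $\mathcal U_n$ converges in distribution to the uniform law on $[0,1]$. The rejection event lies between $\{\mathcal U_n>1-\alpha\}$ and $\{\mathcal U_n\ge1-\alpha\}$, which proves the theorem. ∎

## B Proof of Theorem 4.1

### Step 1: The design

Write $h=h_n=1/m$, and let $\bar P$ be the projection on the judge dummies. Then $ZZ^\top=2(\bar P-H)$, so $P=\frac2{2+\lambda}(\bar P-H)$. The scalar factor cancels, and we may take $P=\bar P-H$.

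We have $D=(\frac12-h)I$ and
$$\Xi_{ij}=\bar P_{ij}-(\tfrac12+h)H_{ij}\quad(i\ne j),\qquad R=n\{\tfrac14+O(h)\}.$$
Thus $p_n=1/n$, $p_n'=O(1/n)$ and $\sum_iH_{ii}^2=nh^2$, so Assumption 1 holds. The vectors $b$ and $\zeta$ are constant, and (A.2) holds with
$$\sqrt R\,(A-F)=P-\frac{1/2-h}{1-h}\,M .$$

### Step 2: The test statistic

Put $\sigma_n=h\sqrt{\omega_n}$. In case 1, $\sigma_n=h/h_n^*\to\infty$. Since $P\mu=M\mu=\mu$ and $\mu^\top e=O_P(\sqrt n)$,
$$\widehat Q=(1+o(1))\|\mu\|^2/\sqrt n+O_P(1).\tag{B.1}$$
This formula requires only independent, centered errors with bounded variances.

In case 2, let $a'=a-1/\log n$, so that $\mathbb E|e_i|^{a'}\le C\log n$. For $1\le a'\le2$, martingale differences satisfy $\mathbb E|\sum X_i|^{a'}\le2\sum\mathbb E|X_i|^{a'}$ (von Bahr and Esseen, 1965). Applying this twice gives
$$\mathbb E|\widehat Q|^{a'}\le C(\log n)^2\sum_{i,j}|A_{ij}-F_{ij}|^{a'}\le C(\log n)^2n^{1-a'/2}(1+mh^{a'}).$$
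As $mh^{a'}\le1$, we get $\widehat Q=O_P(n^{1/a-1/2}(\log n)^{2/a})$. Here $\sigma_n=hn^{2/a-1/2}$, so $\widehat Q=o_P(\sigma_n)$ in both cases.

### Step 3: Decomposing the bootstrap statistic

Let $i'$ be the other case heard by the judge of case $i$. Then $\widehat Q^*=Y_1-Y_2$, where
$$Y_1=R^{-1/2}\sum_{\{i,i'\}}\eta_i\eta_{i'}\hat e_i\hat e_{i'},\qquad Y_2=(\tfrac12+h)R^{-1/2}\sum_{i\ne j}H_{ij}\eta_i\eta_j\hat e_i\hat e_j .$$
For $i\ne j$ we have $\sum_kM_{ik}^2M_{jk}^2\le2h^2$. Lemma F.1(2) and $\|\mu\|_\infty\le1$ then give $\mathbb E^*Y_2^2=O_P(h\tau_n^2+h\sigma_n^2)$. This is $o_P(\sigma_n^2)$. The claim is immediate in case 1. In case 2 it follows from $h\tau_n^2/\sigma_n^2\le(\log n)^2/(nh)\to0$.

We can therefore choose $\Lambda_n\to\infty$, with $\Lambda_n\le\log n$, such that $\widehat Q$ and $Y_2$ are both $o_P(x_n)$ for $x_n=\sigma_n/\Lambda_n$.

### Step 4: The critical value exceeds $x_n$

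Given the data and the $|\eta_i|$, the variable $Y_1$ is a Rademacher sum with coefficients $t_{ii'}=R^{-1/2}|\eta_i\eta_{i'}\hat e_i\hat e_{i'}|$. By the concentration inequality of Esseen (1968), the conditional probability that $|Y_1|\le2x_n$ is at most $C\Theta^{-1/2}$, where
$$\Theta=\sum_{\{i,i'\}}\min(t_{ii'}^2/x_n^2,1).$$
Let $\Theta_g$ be the largest summand in court $g$. The $\Theta_g$ are independent and lie in $[0,1]$. So $\Theta\to\infty$ in probability once we show that $\sum_g\mathbb E\Theta_g\to\infty$.

Put $C_1=4\mathbb E|e_1|$ and $C_0=4C_1+2$. For case $i$ in court $g$, consider the event
$$|e_i|>C_0m,\qquad\sum_{j\in g,\,j\ne i}|e_j|\le C_1m,\qquad|e_{i'}|\le C_1,\qquad|\eta_i\eta_{i'}|\ge\tfrac12 .$$
These events are disjoint within a court. The last three conditions are independent of $e_i$, and hold jointly with probability at least $c$ by Markov's inequality. On the event, $|\hat e_i|\ge|e_i|/2$ and $|\hat e_{i'}|\ge h|e_i|/2$. Hence $t_{ii'}^2/x_n^2\ge ce_i^4/z_n^4$, where
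$$z_n=(nx_n^2/h^2)^{1/4}=(n\omega_n)^{1/4}\Lambda_n^{-1/2}.$$
Consequently,
$$\sum_g\mathbb E\Theta_g\ge cn\,\mathbb E\big[\min(e_1^4/z_n^4,1)\,1\{|e_1|>C_0m\}\big].$$
The hypotheses on $h$ imply $z_n/m\to\infty$. For $a<4$, the right side is thus at least $cnz_n^{-a}=c\Lambda_n^{a/2}$. For $a=4$ we have $m=o(\sqrt{\log n})$, and the right side is at least $cnz_n^{-4}\log\{z_n/(C_0m)\}\ge c\Lambda_n^2$. Both bounds diverge.

Since $Y_1$ is conditionally symmetric, $\mathbb P^*(\widehat Q^*>x_n)\ge\frac12-o_P(1)$. As $\alpha<1/2$, we have $\widehat{\mathcal C}_\alpha\ge x_n>\widehat Q$ with probability tending to one. ∎

## C Proof of Theorem 4.2

**The design.** Fix an integer $k$. For large $n$, select disjoint sets of observations consisting of $k$ hubs, $N=\lfloor n/2\rfloor$ leaves and $\ell=\lceil1/\bar p_n\rceil$ pairs. This is possible because $\ell=o(\sqrt n)$.

Let $\Omega$ be the symmetric matrix with entry $N^{-1/2}$ between each hub and each leaf, entry $1$ between the two members of each pair, and zeros elsewhere. Its extreme eigenvalues are $\pm\sqrt k$, and $\|\Omega\|_F^2=2\ell+2k$. Set
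$$P_0=\tfrac14(I+\Omega/\sqrt k),\qquad Z=\{P_0(I-P_0)^{-1}\}^{1/2},\qquad\lambda=1 .$$
Then $\|Z^\top Z\|_{op}=1$, $P=P_0$ and $A=\Omega/\|\Omega\|_F$. Moreover, $p_n=1/(2\ell+2k)\le\bar p_n$ and $p_n'=kp_n$, so Assumption 1 holds.

**The errors.** Fix $\delta\in(0,1/4)$. Let $e_i$ equal $1$ with probability $1-2\delta$, and $-(1-2\delta)/\delta$ with probability $\delta$. With the remaining probability $\delta$, draw it from the symmetric Pareto law with index $a$ and scale $(2/\delta)^{1/a}$. Then $\mathbb Ee_i=0$ and $\mathbb P(\pm e_i>x)=x^{-a}$ for large $x$, so Assumption 2 holds.

Define
$$S=(N\tau_N)^{-1/2}\sum_{\text{leaves}}e_j,\qquad U=(N\tau_N)^{-1}\sum_{\text{leaves}}e_j^2 .$$
By the classical stable limit theorems (Feller, 1971, Chapter XVII), $S$ converges in distribution to a nondegenerate symmetric stable law, and $U$ to a law on $[0,\infty)$. For $a=2$ these are a normal law and a point mass. Both limits depend on $a$ but not on $\delta$.

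**The pairs are negligible.** The product $X$ of two independent errors is centered, and $\mathbb P(|X|>x)\le Cx^{-a}\log x$ for $x\ge2$. Integrating this tail gives
$$\ell\,\mathbb E\min\big(X^2/\tau_N,\ |X|/\sqrt{\tau_N}\big)\le C\ell p_n^*\to0 .$$
Truncating at $\sqrt{\tau_N}$ shows that the sum of the $\ell$ pair products is $o_P(\sqrt{\tau_N})$, and that the sum of their squares is $o_P(\tau_N)$.

**Rejection.** With probability at least $1-2k\delta$, all hub errors equal one. Multiply both statistics by $\|\Omega\|_F/\sqrt{\tau_N}$. On this event the test statistic becomes $2kS+o_P(1)$. The bootstrap statistic has conditional mean zero and conditional variance $4kU+o_P(1)$. By Chebyshev's inequality, the critical value is at most $2\sqrt{kU/\alpha}+o_P(1)$. Thus
$$\liminf_n\mathbb P(\widehat Q>\widehat{\mathcal C}_\alpha)\ge\liminf_n\mathbb P\Big(S>\frac{1+\sqrt{U/\alpha}}{\sqrt k}\Big)-2k\delta .$$
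The limit law of $S$ is continuous and symmetric. The first term on the right therefore exceeds $\frac12-\frac\varepsilon2$ for some $k$ that does not depend on $\delta$. Finally, take $\delta\le\varepsilon/(4k)$. ∎

## D Proof of Theorem 5.1

Fix $i\ne j$. Let $O$ have entries $1/2$ at $(i,j)$ and $(j,i)$, and zeros elsewhere. The diagonal of $MOM$ is $g=(M_{ik}M_{jk})_{k\in[n]}$. The matrix
$$X=M\{O-\operatorname{diag}(\kappa g)\}M$$
has zero diagonal, and $\widehat\Upsilon_{ij}=(e+\mu)^\top X(e+\mu)$.

We have $\|MOM-O\|_F\le2\|HO\|_F\le2\sqrt{h_n}$. As $O$ has zero diagonal, $\|g\|\le2\sqrt{h_n}$, and so $\|X-O\|_F\le C\sqrt{h_n}$. Under the null, $\widehat\Upsilon_{ij}-e_ie_j=e^\top(X-O)e$ is a zero-diagonal form. Its second moment involves only the error variances and is at most $Ch_n$. Therefore
$$\mathbb E\{\widetilde Q^*-Q(\eta\circ e)\}^2\le Ch_n\to0 .$$
For $a>2$, Appendix A used $h_n=o(h_n^*)$ only to bound (A.3). The display above replaces that bound, which proves part 1.

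For part 2, Cauchy-Schwarz gives $\|g\|_1\le1$, so $\|\kappa g\|_1\le C$. Since $M\mu=\mu$ and $\|\mu\|_\infty\le1$, the quantities $\|X\|_F$, $\|X\mu\|$ and $|\mu^\top X\mu|$ are all bounded. Thus $\mathbb E\widehat\Upsilon_{ij}^2\le C$. It follows that $\mathbb E^*(\widetilde Q^*)^2=O_P(1)$, and hence $\widetilde{\mathcal C}_\alpha=O_P(1)$. The power statement follows from (B.1). ∎

## E An Anti-Concentration Inequality

We use the following case of Meka, Nguyen and Vu (2016, Theorem 1.6). Suppose a multilinear quadratic polynomial in independent Rademacher variables has $r$ quadratic monomials on disjoint pairs of variables, each with coefficient at least one in absolute value. Then it falls in any given interval of length one with probability at most $Cr^{-1/10}$.

**Lemma E.1.** *Under the conditions of Lemma F.2, independent Rademacher vectors $\eta^0,\eta^1$ satisfy*
$$\lim_{t\downarrow0}\limsup_n\mathbb P\big(|Q(\eta^0\circ e)-Q(\eta^1\circ e)|\le t\sqrt{v_n}\big)=0 .$$

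*Proof.* Fix an integer $N$, and assign the observations independently and uniformly to classes $I_1,\dots,I_N$. By Lemma F.2 there is $\delta>0$ such that, for large $n$, $\min_sV(I_s)\ge\delta v_n$ with probability at least $1-1/N$. Condition on $e$, on $\eta^1$ and on the classes, and suppose this event holds.

Split each $I_s$ into two parts $I_s'$ and $I_s''$ such that
$$\sum_{i\in I_s',\,j\in I_s''}c_{ij}y_iy_j\ge V(I_s)/4 .$$
A uniformly random split achieves this on average, so such a split exists. Generate $\eta^0$ by drawing a Rademacher vector $\eta'$ and then multiplying each of the $2N$ parts by its own independent sign.

Given $\eta'$, $Q(\eta^0\circ e)$ is a multilinear quadratic polynomial in these $2N$ signs. The coefficient of the product of the two signs in class $s$ is
$$2\sum_{i\in I_s',\,j\in I_s''}A_{ij}\eta_i'\eta_j'e_ie_j .$$
These $N$ coefficients are independent, with second moments at least $\delta v_n$. By hypercontractivity and the Paley-Zygmund inequality, each is at least $\sqrt{\delta v_n}/2$ in absolute value with probability at least $1/144$. Except with probability $\exp(-cN)$, at least $N/288$ of them are this large.

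For $t<\sqrt\delta/4$, the probability in the lemma is therefore at most $1/N+\exp(-cN)+CN^{-1/10}$ for large $n$. Let $N\to\infty$. ∎

## F Additional Lemmas

For fixed $T\ge1$, let $\bar e_i=e_i1\{|e_i|\le Tn^{1/a}\}$. Then $\mathbb P(\bar e\ne e)\le CT^{-a}$. Any $O_P$ or $o_P$ bound proved for $\bar e$ and every fixed $T$ therefore holds for $e$.

**Lemma F.1.** *Under Assumption 2 the following hold, with constants that may depend on $T$.*

1. *$\mathbb E(\bar e^\top X\bar e)^2\le C\tau_n^2\|X\|_F^2$ for every symmetric $X$ with zero diagonal.*
2. *For all vectors $u$ and $w$, we have $\mathbb E(u^\top\bar e)^2\le C\tau_n\|u\|^2$ and*
$$\mathbb E(u^\top\bar e)^2(w^\top\bar e)^2\le C\Big(\tau_n^2\|u\|^2\|w\|^2+\omega_n\sum_ku_k^2w_k^2\Big).$$
3. *If $a\le2$ and $h_n\le n^{-1/a}$, then $\|He\|_\infty=O_P(1)$.*

*Proof.* Integrating the tail bound gives $\mathbb E\bar e_i^2\le C\tau_n$ and $\mathbb E\bar e_i^4\le C\omega_n$. Since $\mathbb Ee_i=0$, it also gives $|\mathbb E\bar e_i|\le Cn^{1/a-1}$, so that $\|\mathbb E\bar e\|^2\le C\tau_n$. Parts 1 and 2 follow by separating $\mathbb E\bar e$ from $\bar e-\mathbb E\bar e$ and expanding the moments of the centered part.

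For part 3, note that $h_n\tau_n\le Cn^{-\epsilon}$ for some $\epsilon>0$. In particular, $\|H\mathbb E\bar e\|_\infty\to0$. The sum $\sum_jH_{ij}(\bar e_j-\mathbb E\bar e_j)$ has variance at most $Cn^{-\epsilon}$ and summands bounded by $2T$. By Bennett's inequality, its absolute value exceeds $x$ with probability at most $2(Cn^{-\epsilon}/x)^{x/(2T)}$. Take $x=4T/\epsilon$ and sum over $i$. ∎

The next lemma is the only place where Theorem 3.1 uses the threshold $p_n^*$. For $a\le2$, it says that $V$ is dominated by pairs in which both errors are large.

**Lemma F.2.** *Let Assumption 2 hold and $p_n=o(p_n^*)$. There are constants $v_n\ge1$, equal to one if $a>2$, with the following properties.*

1. *$V=O_P(v_n)$.*
2. *Let $I$ be independent of $e$ and contain each index independently with a fixed probability $1/N$. Then $v_n/V(I)=O_P(1)$.*
3. *If $a\le2$, then $1+L=o_P(v_n)$.*

*Proof.* Suppose first that $a>2$. Then $\mathbb EV\le C$. For a large fixed $T$, the variables $z_i=\min(y_i,T)1\{i\in I\}$ have means bounded away from zero. So $\sum c_{ij}z_iz_j\le V(I)$ has mean bounded away from zero. Its variance is at most $CT^4\sum_ic_i^2\le CT^4p_n\to0$, by the Efron-Stein inequality. This settles the case $a>2$.

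From now on, let $q=a/2\le1$.

**Step 1: Reduction to Pareto variables.** Let $\xi_i$ be i.i.d. with $\mathbb P(\xi_i>t)=t^{-q}$ for $t\ge1$. Put
$$\bar V=\sum_{i,j}c_{ij}\xi_i\xi_j\ge1,\qquad\bar L=\sum_ic_i\xi_i\ge1,\qquad v_n=\exp(\mathbb E\log\bar V).$$
The $\log\xi_i$ are independent exponential variables with rate $q$. Functions of them satisfy the Poincaré inequality $\operatorname{Var}f\le4q^{-2}\mathbb E\|\nabla f\|^2$ (Bobkov and Ledoux, 1997). In these coordinates, the gradient of $\log\bar V$ has nonnegative entries summing to two. Hence $\log(\bar V/v_n)=O_P(1)$.

By Assumption 2, $y_i$ is stochastically smaller than $C\xi_i$. For a small constant $\delta>0$, the variable $y_i1\{i\in I\}$ is stochastically larger than $\delta\xi_i1\{\xi_i>1/\delta\}$. So, in the stochastic order,
$$V\le C^2\bar V,\qquad1+L\le(1+C)\bar L,\qquad V(I)\ge\delta^2(\bar V-2\bar L/\delta).$$
All three claims follow once we prove $\bar L/\bar V=o_P(1)$.

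**Step 2: The order of $\bar L$.** Let $\Psi(x)=\mathbb E\min(x\xi_1,1)$. This function is concave and nondecreasing, with $\Psi(0)=0$. For $x\le1$ it equals $(x^q-qx)/(1-q)$ if $q<1$, and $x\{1+\log(1/x)\}$ if $q=1$. In particular,
$$n\Psi\big(1/(n\tau_n)\big)=O(1),\qquad\Psi(tx)/\Psi(x)\to t^q\quad\text{as }x\downarrow0,\tag{F.1}$$
where the convergence is locally uniform in $t>0$.

Since $\Psi(x)\ge x$ on $[0,1]$, there is $\ell_n\ge1$ with $\sum_j\Psi(c_j/\ell_n)=1$. As $\max_jc_j/\ell_n\to0$,
$$\mathbb P(\bar L>T\ell_n)\le\sum_j\Psi\big(c_j/(T\ell_n)\big)\to T^{-q}.$$
Thus $\bar L=O_P(\ell_n)$. It remains to show that $\bar V/\ell_n\to\infty$ in probability.

**Step 3: A lower bound for $\bar V$.** Take a nonrandom set $\mathcal K\subset[n]$, a number $t_n>0$, and numbers $d_j\ge c_j$. With $u_j=\sum_{k\in\mathcal K}c_{kj}\xi_k$,
$$\bar V/t_n\ge\sum_{j\notin\mathcal K}\min(\xi_ju_j/t_n,1).$$
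Given $(\xi_k)_{k\in\mathcal K}$, the right side is a sum of independent $[0,1]$-valued variables. By concavity and $\Psi(0)=0$, its conditional mean satisfies
$$\sum_{j\notin\mathcal K}\Psi(u_j/t_n)\ge\Sigma_n:=\sum_{k\in\mathcal K}\sum_{j\notin\mathcal K}\frac{c_{kj}}{d_j}\,\Psi(d_j\xi_k/t_n).$$
By Chebyshev's inequality, $\bar V/t_n\to\infty$ in probability whenever $\Sigma_n\to\infty$ in probability. Passing to subsequences leaves two cases.

*Case 1: $\ell_n/(p_n\tau_n)\to\infty$.* Take $t_n=\ell_n$ and $d_j=c_j$. The weights $\rho_{kj}=(c_{kj}/c_j)\Psi(c_j/\ell_n)$ sum to one. By concavity and (F.1),
$$\max_k\sum_j\rho_{kj}\le\max_k\sum_j\Psi(c_{kj}/\ell_n)\le n\Psi\big(p_n/(n\ell_n)\big)\to0 .$$
Averaging over all subsets shows that some $\mathcal K$ has $\sum_{k\in\mathcal K,j\notin\mathcal K}\rho_{kj}\ge1/4$. For fixed $T$ and large $n$, (F.1) and the weak law for bounded variables give
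$$\Sigma_n\ge\frac12\sum_{k\in\mathcal K}\min(\xi_k,T)^q\sum_{j\notin\mathcal K}\rho_{kj}\ge\frac18\,\mathbb E\min(\xi_1,T)^q-o_P(1).$$
Since $\mathbb E\xi_1^q=\infty$ and $T$ is arbitrary, $\Sigma_n\to\infty$ in probability.

*Case 2: $\ell_n=O(p_n\tau_n)$.* Take $t_n=p_n\tau_n$ and $d_j=p_n$, and choose $\mathcal K$ with $\sum_{k\in\mathcal K,j\notin\mathcal K}c_{kj}\ge1/4$. Now $\Sigma_n$ is a sum over $k$ of independent $[0,1]$-valued variables. Using $\mathbb P(\xi_1\xi_2>s)=s^{-q}(1+q\log s)$ for $s\ge1$, we find
$$\mathbb E\Sigma_n\ge\frac{\mathbb E\min(\xi_1\xi_2/\tau_n,1)}{4p_n}\ge\frac1{4p_n\tau_n}\int_1^{\tau_n}s^{-q}(1+q\log s)\,ds\ge c\,\frac{p_n^*}{p_n}\to\infty .$$
Thus $\Sigma_n\to\infty$ in probability. Since $\ell_n=O(t_n)$, it follows that $\bar V/\ell_n\to\infty$ in probability. ∎
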